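# How Much of the Gradient Does a Simplex See? A Sharp Law for Noisy Sampling

Claude

*Autonomous unpublished manuscript*

The convergence theory of sampling methods rests on gradients computed from a few of the sampled points, usually the vertices of a simplex. We determine how much this can lose, for functions with Lipschitz continuous gradients observed with bounded errors. For every dimension $N\ge 2$ and every $k\ge N+1$ we find the worst-case loss incurred by keeping only the best $k$ samples, up to factors that depend only on $N$. The loss is a power of the ratio of the attainable accuracy to the noise floor. The exponent falls through an explicit staircase and reaches zero at $k=3\cdot 2^{N-2}$. We deduce geometric conditions that the samples of a deterministic method must satisfy if it never stagnates or if it terminates with a guarantee.

## 1. Introduction

A sampling method for a noisy problem in $R^N$ sees only values of

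$$f(x)=f_s(x)+\phi(x), \tag{1}$$

where $f_s$ is smooth and $\phi$ is small. Bortz and Kelley [4] treated the Nelder-Mead, multidirectional search, and implicit filtering algorithms with a single tool. The **simplex gradient** $D(f:S)$ is the gradient of the affine function that interpolates $f$ at the vertices $x_1,\dots,x_{N+1}$ of a nonsingular simplex $S$. It satisfies, [4], [9],

$$\|\nabla f_s(x_1)-D(f:S)\|\le K\kappa(V)\Big(\sigma_+(S)+\frac{\|\phi\|_S}{\sigma_+(S)}\Big). \tag{2}$$

Here $V$ has columns $x_j-x_1$, $\kappa(V)$ is its condition number, $\sigma_+(S)$ is the length of its longest column, and $\|\phi\|_S$ is the size of $\phi$ on $S$.

Estimates like (2) give sufficient conditions for convergence. In this paper we ask for the converse. A method accumulates a long history of function values. Is the gradient information in that history always present in one simplex? If not, how many points are needed, and what is lost by using fewer?

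We first need a measure of information that refers to no particular difference formula. Fix $L>0$. Each sample point $y$ carries an error bound $\epsilon_y\ge0$.

**Definition 1** *A function $g:R^N\to R$ is* **admissible** *for a set $E$ of sample points if $\nabla g$ is $L$-Lipschitz and $|g(y)|\le\epsilon_y$ on $E$. The* **gradient uncertainty** *at $x$ is*

$$\rho(E,x)=\sup\{\|\nabla g(x)\| : g \text{ is admissible for } E\}.$$

Suppose that $\nabla f_s$ is $L$-Lipschitz and $|\phi(y)|\le\epsilon_y$. No estimate of $\nabla f_s(x)$ from the values on $E$ can guarantee an error below $\rho(E,x)$, because $g$ and $-g$ can both produce zero data. The gradient of any function in the class that fits the data has error at most $2\rho(E,x)$. The uncertainty is finite exactly when $E$ contains the vertices of a nonsingular simplex.

For the vertex set of such a simplex, $\rho$ *equals* the worst-case error of the simplex gradient, since $f_s$ minus the affine interpolant of $f$ is admissible. Our question is therefore how $\rho(E,x)$ compares with $\rho(F,x)$ for the best small subset $F$ of $E$.

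**Definition 2** *For $N\ge2$, $j\ge1$, and $t=\lceil j/2\rceil$ let*

$$k_j(N)=\max\ c_j(s_1)(s_2+1)\cdots(s_t+1),\qquad c_j(s)=\begin{cases}s+2,& j\text{ odd},\\ \max(s+2,2s),& j\text{ even},\end{cases}$$

*where the maximum is over integers $s_1\ge1$ and $s_2,\dots,s_t\ge0$ with sum $N-1$. Let $k_*=3\cdot2^{N-2}$. For $N+1\le k<k_*$ the* **loss exponent** *is $\theta(k,N)=2/j$, where $j$ is the largest index with $k_j(N)\le k$. For $k\ge k_*$ it is $0$.*

The sequence $k_j(N)$ starts at $k_1=N+1$. It is nondecreasing, because a factor $2s$ can be replaced by the two factors $3$ and $s$. Since $c_j(s)\le3\cdot2^{s-1}$ and $s+1\le2^s$, it never exceeds $k_*$, and it equals $k_*$ for $j\ge2N-3$. For example:

| $N$ | values of $k$ | $\theta(k,N)$ |
|---|---|---|
| 2 | $\ge3$ | $0$ |
| 3 | 4–5, $\ge6$ | $1,\ 0$ |
| 4 | 5, 6–8, 9–11, $\ge12$ | $2,\ 1,\ 1/2,\ 0$ |
| 10 | 11–17, 18–35, 36–49, 50–79, …, $\ge768$ | $2,\ 1,\ 2/3,\ 1/2,\ \dots,\ 0$ |

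For distinct sample points put

$$\Delta(y,z)=\big(\|y-z\|^2+(\epsilon_y+\epsilon_z)/L\big)^{1/2}.$$

This quantity satisfies the triangle inequality. Let $h_-(E)$ and $h_+(E)$ be its smallest and largest values on $E$. Throughout, $c$ and $C$ are positive constants that depend only on $N$.

**Theorem 1** *Let $N\ge2$, $k\ge N+1$, and $\theta=\theta(k,N)$. Let $E$ be finite with $\rho=\rho(E,x)<\infty$. Then there is a set $F\subset E$ of at most $k$ points, all within $C\rho/L$ of $x$, such that*

$$\rho(F,x)\le C\rho\,(1+\Lambda)^{\theta},\qquad \Lambda=\frac{\min\{h_+(E),\,\rho/L\}}{h_-(E)}. \tag{3}$$

If all error bounds equal $\epsilon>0$, then $\Lambda\le\rho/\sqrt{L\epsilon}$. The denominator is the familiar noise floor, which is the order of (2) for a well-conditioned simplex of the best size. Every exponent in (3) is exact.

**Theorem 2** *Let $N+1\le k<k_*$, let all error bounds equal $\epsilon>0$, and let $\tau\ge C\sqrt{L\epsilon}$. Then there is a finite set $E$ with $\rho(E,0)\le\tau$ such that every $F\subset E$ with at most $k$ points has*

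$$\rho(F,0)\ge c\,\tau\Big(\frac{\tau}{\sqrt{L\epsilon}}\Big)^{\theta(k,N)}.$$

So, up to a constant, the best simplex gradient is as good as the whole history in two situations: in the plane, and at the noise floor in any dimension. Otherwise it can be arbitrarily worse, and only exponentially many points remove the loss. When $N=10$, the 66 points of a full quadratic model still leave the exponent $1/2$.

In § 3 we apply these theorems to deterministic methods. A method that uses exact values and never converges to a noncritical point must, on every convergent run, sample sets of at most $k_*$ points whose uncertainty tends to zero. The number $k_*$ cannot be lowered. A method that guarantees accuracy of the order of the noise floor must sample a well-conditioned simplex whenever the problem satisfies its assumptions with room to spare.

Work on derivative-free optimization bounds the error of given formulas on given sets [2], [6], [12], or designs good simplices [11]. The examples in [13] and [14] show that particular algorithms can fail when their sample sets degenerate.

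The closest earlier results concern the Whitney extension problem. Shvartsman [15] and Brudnyi and Shvartsman [5] proved that subsets of $3\cdot2^{n-1}$ points, and no fewer, determine the least $C^{1,1}$ norm of an interpolant in $R^n$ up to a constant. Fefferman [7] proved a finiteness principle with error bounds; see also [8]. Our $k_*$ is the number from [5], [15] with $n=N-1$, and the idea that boundedly many points suffice belongs to that theory. What we add is the exact loss for every smaller number of points, with arbitrary error bounds allowed. Theorem 6 carries this back to the Whitney problem.

The results are worst-case statements in a fixed dimension. The proof of Theorem 1 is by contradiction and gives no value for $C$.

## 2. Sampling Estimates

We divide $f$ and the error bounds by $L$, and so take $L=1$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $b\lesssim a$ as well. We fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ for $\|z\|\le1/4$ and $0$ for $\|z\|\ge1/2$.

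The proof of Theorem 1 has two parts. We first show that all the information in $E$ can be reached by a binary tree of eliminations among difference quotients. We then round the length scales in that tree to $t$ levels and prune it.

### 2.1. Elimination Trees

A **record** of rank $m$ is a triple $p=(y_p,r_p,X_p)$, where $X_p$ is a subspace of dimension $m$. It expresses that the component of the gradient at $y_p$ in $X_p$ is known to accuracy about $r_p$. We let $P_p$ be the orthogonal projection onto $X_p$. Each record has a **gap** $\delta_p$ and a **support**. Records are generated by two rules.

1. Distinct $y,z\in E$ give the rank one record $\big(y,\ \Delta(y,z)^2/\|y-z\|,\ \mathrm{span}(y-z)\big)$, with gap $\Delta(y,z)$ and support $\{y,z\}$.

2. Let $p,q$ have rank $m$, and let $w\in X_q$ be a unit vector with $\psi=\|(I-P_p)w\|>0$. Put $\delta(p,q)=r_p+r_q+\|y_p-y_q\|$. Then
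$$\big(y_p,\ \delta(p,q)/\psi,\ X_p+\mathrm{span}(w)\big)$$
is a record of rank $m+1$. Its gap is $\delta(p,q)$, and its support is the union of the supports of $p$ and $q$.

By induction on the rank, a record $p$ with support $A$ satisfies

$$\sqrt{\epsilon_{y_p}}\le\delta_p\le r_p,\qquad h_-(A)\le\delta_p,\qquad h_+(A)\lesssim\delta_p,\qquad \|P_p\nabla g(y_p)\|\lesssim r_p \tag{4}$$

for every $g$ admissible for $A$. The last estimate is Taylor's theorem in rank one. Under the second rule it follows from $|\nabla g(y_p)^T(I-P_p)w|\lesssim\delta(p,q)$.

We call a map $G:R^N\to R^N$ **$\lambda$-compatible with rank $m$** if it is $\lambda$-Lipschitz and $\|P_pG(y_p)\|\le\lambda r_p$ for all records $p$ of rank $m$.

Our first lemma is a case of Ilmanen's insertion lemma [3]. The use of a convex envelope follows [1].

**Lemma 1** *If $G$ is $1$-compatible with rank one, then there is $g$ such that $g/8$ is admissible for $E$ and $\|\nabla g(y)-G(y)\|\lesssim\sqrt{\epsilon_y}$ on $E$.*

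*Proof.* For $y\in E$ let $q_y^\pm(z)=G(y)^T(z-y)\pm(4\|z-y\|^2+\epsilon_y)$. If $y,y'\in E$, $a=\|z-y\|$, and $b=\|z-y'\|$, then

$$G(y)^T(z-y)-G(y')^T(z-y')=(G(y)-G(y'))^T(z-y')+G(y)^T(y'-y)\le2(a+b)^2+\epsilon_y+\epsilon_{y'}.$$

Hence $q_y^-\le q_{y'}^+$.

Let $\hat v$ be the convex envelope of $v(z)=\min_yq_y^+(z)+4\|z\|^2$, and set $g=\hat v-4\|z\|^2$. The functions $q_y^-+4\|z\|^2$ are affine minorants of $v$, so $q_y^-\le g\le q_y^+$.

The inequality $v(z+h)+v(z-h)\le2v(z)+16\|h\|^2$ passes to $\hat v$, as one sees by translating convex combinations. Since $\hat v$ is convex,

$$|g(z+h)+g(z-h)-2g(z)|\le8\|h\|^2.$$

Thus $\nabla g$ is $8$-Lipschitz. The bounds $q_y^\pm$ now give $|g(y)|\le\epsilon_y$ and $s\|\nabla g(y)-G(y)\|\le8s^2+2\epsilon_y$ for all $s>0$. $\square$

The next step adapts the reduction of dimension used for Lipschitz selections in [5], [15].

**Lemma 2** *Let $1\le m<N$, assume that records of rank $m$ exist, and let $G'$ be $1$-compatible with rank $m+1$. Then there is $G$, $C$-compatible with rank $m$, such that*

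$$\|G(y_p)-(I-P_p)G'(y_p)\|\lesssim r_p$$

*for all records $p$ of rank $m$.*

*Proof.* Put $G_p=(I-P_p)G'(y_p)$. Let $p,q$ have rank $m$ and let $\delta=\delta(p,q)$. Then

$$G_p-G_q=P_q(I-P_p)G'(y_p)-(I-P_q)P_pG'(y_p)+(I-P_q)(G'(y_p)-G'(y_q)).$$

The last term has norm at most $\delta$. So does the first. Indeed, for a unit vector $w\in X_q$ outside $X_p$, the record built from $p,q,w$ gives $|G'(y_p)^T(I-P_p)w|\le\delta$.

For the middle term, take an orthonormal basis $\{v_l\}$ of $X_p$ and let $\psi_l=\|(I-P_q)v_l\|$. If $\psi_l>0$, the record built from $q,p,v_l$ gives $\psi_l|v_l^TG'(y_q)|\le\delta$. So the middle term has norm at most $\sum_l\psi_l|v_l^TG'(y_p)|\le2N\delta$.

Hence $\|G_p-G_q\|\le\lambda\,\delta(p,q)$ with $\lambda=2N+2$. Define the components of $G$ by

$$G^a(z)=\inf_p\big(G_p^a+\lambda r_p+\lambda\|z-y_p\|\big).$$

They are finite and $\lambda$-Lipschitz, and $|G^a(y_p)-G_p^a|\le\lambda r_p$. Since $P_pG_p=0$, both assertions follow. $\square$

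**Lemma 3** *If $\rho=\rho(E,x)<\infty$, then there is a record $p$ of rank $N$ with $r_p+\|y_p-x\|\lesssim\rho$.*

*Proof.* For $m\ge1$ let $\mu_m$ be the infimum of $r_p+\|y_p-x\|$ over records of rank $m$. Let $\mu_0=\min_{y\in E}(\sqrt{\epsilon_y}+\|y-x\|)$. If $\mu_0>0$ and $e$ is a unit vector, then $c\mu_0\,e^T(z-x)\chi((z-x)/\mu_0)$ is admissible. So $\mu_0\lesssim\rho$, and it suffices to show that $\mu_{m+1}\lesssim\rho+\mu_m$ for $m<N$.

Let $m\ge1$ and $\mu_m<\infty$. Choose $p_m$ of rank $m$, based at a point $y$, with $r_{p_m}+\|y-x\|\le2\mu_m$. Its construction contains records $p_{m-1},\dots,p_1$ based at $y$, with smaller radii and smaller subspaces. Take a unit vector $e\perp X_{p_m}$ and a finite $a\le\mu_{m+1}$. Then

$$G_{m+1}(z)=\max(0,a-\|z-x\|)\,e$$

is $1$-compatible with rank $m+1$. Repeated use of Lemma 2 gives maps $G_m,\dots,G_1$, with $G_l$ being $C$-compatible with rank $l$. Each $I-P_{p_l}$ fixes $e$, and so $\|G_1(y)-G_{m+1}(y)\|\lesssim\mu_m$.

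By Lemma 1 and (4), there is $g$ with $g/C$ admissible and $\|\nabla g(x)\|\ge a-C\mu_m$. Therefore $a\lesssim\rho+\mu_m$. For $m=0$ we argue in the same way, with $y$ attaining $\mu_0$ and any unit vector $e$. $\square$

We let $E_0$ be the support of this record. By (4),

$$|E_0|\le2^N,\qquad h_+(E_0)\lesssim\rho,\qquad \max_{y\in E_0}\|y-x\|\lesssim\rho,\qquad\rho(E_0,x)\lesssim\rho. \tag{5}$$

### 2.2. Pruning

Suppose that Theorem 1 fails for some $N$ and $k$. Then for each $\nu=1,2,\dots$ there is an instance in which

$$\rho(F,x)>\nu\rho(1+\Lambda)^\theta\quad\text{for all }F\subset E_0\text{ with }|F|\le k. \tag{6}$$

After passing to a subsequence, we may label the points of $E_0$ and the records of the tree in the same way for all $\nu$.

We need to compare orders of magnitude along this sequence. Fix a nonprincipal ultrafilter on the indices, and identify real sequences that agree on one of its members. The result is an ordered field $\mathbb F$, and the sequence of trees becomes one tree in $\mathbb F^N$.

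Let $\mathcal O$ be the ring of elements bounded by a real constant. Its unique maximal ideal $\mathfrak m$ consists of the infinitesimals, and $\mathcal O/\mathfrak m=R$. For nonnegative elements, $a\lesssim b$ now means $a\in\mathcal Ob$, and $a\gg b$ means that this fails. Put

$$B(\gamma)=\{w\in\mathbb F^N:\|w\|\lesssim\gamma\}.$$

All modules below are $\mathcal O$-modules, so a submodule of $\mathbb F^N$ is a set closed under linear combinations with bounded coefficients. We will use Nakayama's lemma: if $K$ is finitely generated and $K=K'+\mathfrak mK$, then $K=K'$.

**Scales.** We choose $M\ge1$ and $d_1\le\dots\le d_t$ as follows. If $k<k_*$, let $\theta=2/j$, $t=\lceil j/2\rceil$, and

$$M=\Big(\frac{h_+(E_0)}{h_-(E_0)}\Big)^{2/j},\qquad d_i=\begin{cases}M^{i-1/2}h_-(E_0),& j\text{ odd},\\ M^{i}h_-(E_0),& j\text{ even}.\end{cases}$$

If $k\ge k_*$, let $M=1$, let $d_1\le\dots\le d_t$ list the gaps of all records in the tree, and put $j=2t$. In both cases

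$$k_j(N)\le k,\qquad M\lesssim(1+\Lambda)^\theta,\qquad h_+(E_0)\lesssim d_t\lesssim\rho.$$

The **clusters** of level $i$ are the classes of $E_0$ under the equivalence relation "$y=z$ or $\Delta(y,z)\lesssim d_i$". At level $t$ there is one cluster. For distinct $y,z$ in a cluster of level $i$ define the **pair vector**

$$u^i_{yz}=\frac{y-z}{d_i\|y-z\|+\epsilon_y+\epsilon_z}. \tag{7}$$

There is one exception: if $j$ is odd, we set $u^1_{yz}=(y-z)/d_1^2$, which is a bounded multiple of (7).

For a subset $F$ of a cluster of level $i$, let $U_i(F)$ be the module generated by its pair vectors. Put $K_1=U_1$ and

$$K_i(F)=U_i(F)+\sum_{Q'}\big(K_{i-1}(F\cap Q')\cap B(1/d_i)\big), \tag{8}$$

where $Q'$ runs over the clusters of level $i-1$. The module $K_i(F)$ lies in $B(1/d_i)$ and increases with $F$. Comparing lengths in (7) shows by induction that

$$K_i(\{y,z\})=\mathcal Ou^i_{yz}. \tag{9}$$

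**Lemma 4** *(a) Let $F$ lie in a cluster $Q$ of level $i$, and let $g$ be a sequence of functions admissible for $F$. Then $|w^T\nabla g(y)|\lesssim1$ for all $w\in K_i(F)$ and $y\in Q$.*

*(b) $B(1/(M\rho))\subset K_t(E_0)$.*

*Proof.* For pair vectors, (a) is Taylor's theorem. The gradient varies by $\lesssim d_i$ on $Q$, so for $w\in B(1/d_i)$ a bound at one point of $Q$ holds at all of them. Part (a) follows from (8) by induction.

For (b), let $p$ be a record of the tree with support $A$. Let $i(p)$ be the first level with $\delta_p\lesssim d_i$, or $t$ if there is none. By (4), $A$ lies in one cluster of that level. The choice of scales gives $d_{i(p)}\lesssim M\delta_p$. We claim that

$$X_p\cap B\big(1/(Mr_p+d_i)\big)\subset K_i(A)\quad\text{for }i\ge i(p).$$

By (8) it is enough to take $i=i(p)$.

In rank one, the vector (7) has length at least $1/(d_i+r_p)$. The exceptional pair vector has length at least $1/(Mr_p)$, because $d_1^2\le M\Delta(y,z)^2=Mr_p\|y-z\|$.

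Now let $p$ be built from $q,q',w$. By induction, $K_i(A)$ contains all vectors of length $\lesssim1/(M\delta_p)$ in $X_q$ and in $X_{q'}$. It therefore contains $(I-P_q)w/(M\delta_p)$, which is orthogonal to $X_q$ and has length $1/(Mr_p)$. This proves the claim. For the record of rank $N$ and $i=t$, the claim gives (b). $\square$

It remains to show that $k_j(N)$ points generate all of $K_t(E_0)$. We need some linear algebra.

By the singular value decomposition, a finitely generated module $K\subset\mathbb F^N$ has the form $\sum_l\mathcal Oa_le_l$ with $a_l\ge0$ and $\{e_l\}$ orthonormal. For $\gamma\ge0$, the module $K\cap B(\gamma)=\sum_l\mathcal O\min(a_l,\gamma)e_l$ is again finitely generated, and

$$\overline K=K/\big(\mathfrak mK+K\cap B(\gamma)\big)$$

is a real vector space of dimension $m=\#\{l:a_l\gg\gamma\}$. A **frame** for $K$ is a set $T$ of $m$ vectors in $K$ whose images form a basis of $\overline K$. We write $\mathcal OT$ for the module that it generates.

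**Lemma 5** *Let $T$ be a frame for $K$, let $W$ be its span over $\mathbb F$, and let $u^\perp$ denote the component of $u$ orthogonal to $W$. Then $\dim W=m$ and $W\cap B(\gamma)\subset\mathcal OT$. Every $u\in K$ satisfies $u-u^\perp\in\mathcal OT$ and $u^\perp\in B(\gamma)$. If $T\subset K'\subset K$ and the vectors $u_l$ generate $K'$, then*

$$K'\cap B(\gamma)=W\cap B(\gamma)+\sum_l\mathcal Ou_l^\perp. \tag{10}$$

*Proof.* The space $\overline{\mathcal OT}$ maps onto $\overline K$. So all $m$ singular values of $T$ are $\gg\gamma$, which gives the first two assertions.

By Nakayama's lemma, each $u\in K$ is $u'+u''$ with $u'\in\mathcal OT$ and $u''\in B(\gamma)$. The projection of $u''$ onto $W$ lies in $W\cap B(\gamma)\subset\mathcal OT$, and the rest of $u''$ is $u^\perp$. Equation (10) follows by splitting each vector along $W$ and $W^\perp$. $\square$

A set of $m$ pairs may involve $2m$ points. The next lemma reduces this to $b_m=\max(m+1,2m-2)$ for $m\ge1$. We put $b_0=0$.

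**Lemma 6** *Let the pair vectors at level $i$ be given by (7). Let $Z$ be an $m$-dimensional quotient of $U_i(F)/\mathfrak mU_i(F)$ in which every pair vector of length $\asymp1/d_i$ has nonzero image. Then $Z$ is spanned by the pair vectors of a subset of $F$ with at most $b_m$ points.*

*Proof.* Write $\eta_y=\epsilon_y/d_i$ and $\omega_{yz}=\|y-z\|+\eta_y+\eta_z$, and let $[yz]$ be the image of $u^i_{yz}=(y-z)/(d_i\omega_{yz})$. By the triangle inequality for $\omega$, distinct points $a,b,z$ satisfy

$$\omega_{az}\lesssim\omega_{ab}\ \Longrightarrow\ [ab]\in\mathrm{span}([az],[bz]). \tag{11}$$

A proper span can always be enlarged by adding two points. So it suffices to prove the following for $l=1,2$. If a set $A$ of $l+1$ points spans an $l$-dimensional space $\Pi\ne Z$, then some set of $l+2$ points spans a space of dimension $l+1$.

Choose $[zz']\notin\Pi$. We are done if $z$ or $z'$ is in $A$, or if $[az]$ or $[az']$ is outside $\Pi$ for some $a\in A$. Otherwise (11) shows that $\omega_{az}\gg\omega_{zz'}\ge\eta_z$ for all $a\in A$. If also $[az]=0$, then $\omega_{az}\gg\|a-z\|$, and so $\omega_{az}\lesssim\eta_a\le\omega_{ab}$ for every other $b\in A$. By (11),

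$$[az]=0\ \Longrightarrow\ [ab]\in\mathrm{span}([bz]). \tag{12}$$

We show that $z$ and $l$ points of $A$ span $\Pi$. Adding $z'$ then finishes the proof.

If $A=\{a,b\}$, then $[az]$ and $[bz]$ are not both zero, by (12).

If $l=2$, write $A=\{a,b,b'\}$ with $[ab]$ and $[ab']$ independent. If $[az]\ne0$, then one of $\{a,b,z\}$ and $\{a,b',z\}$ spans $\Pi$. If $[az]=0$, then $\{b,b',z\}$ does, by (12). $\square$

Put $n_i(0)=0$ and $n_i(1)=2$. For $m\ge2$ let $n_i(m)=k_{2i-1}(m)$ if $j$ is odd and $n_i(m)=k_{2i}(m)$ if $j$ is even. These numbers are nondecreasing in $i$ and $m$, with $n_i(2)=3$ and $n_t(N)=k_j(N)$. Definition 2 gives

$$(m-b+1)\,n_{i-1}(b)\le n_i(m)\qquad(i\ge2,\ 2\le b\le m). \tag{13}$$

In particular, $n_i(m)\ge3(m-1)$ for $i,m\ge2$. Hence $n_i(m)\ge b_m$ at every level at which (7) is used.

Fix a cluster $Q$ of level $i$ and $\gamma\ge0$. The **cost** of a subset of $K_i(Q)$ is the least size of a set $F\subset Q$ such that $K_i(F)$ contains it. Cost is subadditive. We use two kinds of submodules of $K_i(Q)$.

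- A **full block** of rank $m$ is a module $W\cap B(\gamma)$ with $\dim W=m$ and cost at most $n_i(m)$.
- A **partial block** of rank $m+1$ is a module $W\cap B(\gamma)+\mathcal Ow$ of cost at most $n_i(m+1)$. Its **base** $W\cap B(\gamma)$ must be a full block of rank $m$, and its **tip** $w\in B(\gamma)$ must be orthogonal to $W$.

**Lemma 7** *Let $Q$ be a cluster of level $i$ and let $0\le\gamma\lesssim1/d_i$. Then $K_i(Q)\cap B(\gamma)$ is a finite sum of blocks. If $1/d_i\gg\gamma$, then $K_i(Q)$ has a frame $T$ of cost at most $n_i(|T|)$.*

*Proof.* We use induction on $i$. Apply the lemma at level $i-1$, with $1/d_i$ in place of $\gamma$, to the clusters inside $Q$. By (8),

$$K_i(Q)=U+Y_1+\dots+Y_n,\qquad U=U_i(Q),$$

where the $Y_l$ are blocks of level $i-1$ at scale $1/d_i$. For $i=1$ there are none. A block $Y_l$ of rank $b$ has cost at most $n_{i-1}(b)$ at level $i$ as well.

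We include the base of each partial block in the list. We then drop all blocks of rank at most one, since they lie in $U$ by (9), and order the rest by rank.

If $\gamma\asymp1/d_i$, then the $Y_l$ and the modules $\mathcal Ou^i_{yz}$ are blocks of level $i$, and we are done. So let $1/d_i\gg\gamma$. We prove both assertions for $K^l=U+Y_1+\dots+Y_l$ by induction on $l$. Note that a vector with zero image in $\overline{K^l}$ has length in $\mathfrak m/d_i$. Write $m=\dim\overline{K^l}$.

*The case $l=0$.* At the exceptional level, $U$ is generated by the pair vectors that contain one fixed point. A frame of such vectors costs at most $n_1(m)$, and together with one more generator it costs at most $m+2$. So (10) is a sum of blocks.

At any other level, Lemma 6 gives a frame of cost at most $b_m$. Suppose that $X=U\cap B(\gamma)$ is not the sum of the blocks it contains. Since $X$ is finitely generated, those blocks lie in a maximal proper submodule $H$, and $X/H\cong R$.

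The space $Z=U/(H+\mathfrak mU)$ maps onto $\overline U$ and has dimension at most $m+1$. By Lemma 6 and Nakayama's lemma, $U=U_i(F)+H$ for some $F$ with $|F|\le b_{m+1}$. Since $H\subset B(\gamma)$,

$$X=U_i(F)\cap B(\gamma)+H.$$

Lemma 6, applied to $F$ and $\overline U$, gives a frame for $U$ inside $U_i(F)$ of cost at most $b_m$. Then (10) expresses $U_i(F)\cap B(\gamma)$ as a sum of blocks. Hence $X=H$, a contradiction.

*The case $l\ge1$.* Let $b\ge2$ be the rank of $Y_l$. An orthogonal set of vectors of length $1/d_i$ in $K^l$ has independent images in $\overline{K^l}$. So the image of a full block among $Y_1,\dots,Y_l$ has dimension equal to its rank.

The same holds for a partial block whose tip $w$ has nonzero image. To see this, suppose that $w-v$ had zero image for some $v$ in the base. Then $\|v\|\le\|w-v\|\in\mathfrak m/d_i$, so $v\in\mathfrak mK^l$, and $w$ would have zero image.

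Suppose first that some block of rank $b$ among $Y_1,\dots,Y_l$ has an image of dimension $b$. Choose $b$ vectors in it with independent images. Complete them to a frame with $m-b$ generators, each of which is a pair vector or lies in one of $Y_1,\dots,Y_l$. By (13), this frame costs at most

$$(m-b+1)n_{i-1}(b)\le n_i(m).$$

With any one further generator, the cost is at most $(m-b+2)n_{i-1}(b)\le n_i(m+1)$. Both assertions follow from (10).

Otherwise, all blocks of rank $b$ among $Y_1,\dots,Y_l$ are partial, and their tips have zero image. So $\overline{K^l}$ is spanned by $U$ and the blocks of lower rank. Take $b-1$ orthogonal generators of the base of $Y_l$. Complete them to a frame $T\subset K^{l-1}$ with $m-b+1$ generators, each of cost at most $n_{i-1}(b-1)$. If $w$ is the tip of $Y_l$, then

$$\mathrm{cost}(T)\le(m-b+2)\,n_{i-1}(b-1),\qquad \mathrm{cost}(T\cup\{w\})\le(m-b+2)\,n_{i-1}(b)\le n_i(m+1).$$

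In the second estimate the base and the tip of $Y_l$ are paid for together.

The first bound is at most $n_i(m)$ if $b\ge3$, by (13). If $b=2$ it equals $2m$, which is at most $n_i(m)$ unless $m=2$. When $b=m=2$, the module $U$ maps onto $\overline{K^l}$. We then use instead a frame $T\subset U$ of cost at most $3$, given by Lemma 6, and $T\cup\{w\}$ costs at most $6\le n_i(3)$.

In every case, with $W$ the span of $T$, the module $W\cap B(\gamma)+\mathcal Ow^\perp$ is a block. By Lemma 5, $K^l=K^{l-1}+\mathcal Ow^\perp$, and so

$$K^l\cap B(\gamma)=K^{l-1}\cap B(\gamma)+\mathcal Ow^\perp.$$

This completes both inductions. $\square$

*Proof of Theorem 1.* Apply Lemma 7 with $i=t$ and $\gamma=0$. A frame then generates $K_t(E_0)$. So there is $F\subset E_0$ with $|F|\le n_t(N)\le k$ and $K_t(F)=K_t(E_0)$.

By (6) there is a sequence $g$ of functions admissible for $F$ with $\|\nabla g(x)\|\gg M\rho$. But Lemma 4 gives $\|\nabla g(y)\|\lesssim M\rho$ for $y\in E_0$, and $\|y-x\|\lesssim\rho$ by (5). This contradiction proves the theorem. $\square$

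### 2.3. Sharpness

The examples are nested clusters strung along a line. Nested constructions also appear in [5] and [10]. Here the branching numbers and scales are chosen to match Definition 2.

Take $q\ge2$ and integers $s_1\ge1$, $s_2,\dots,s_q\ge0$ with sum $N-1$. Label an orthonormal basis as $e_*$ and $e_{i,a}$, for $1\le i\le q$ and $1\le a\le s_i$. Put $\bar e_i=\sum_ae_{i,a}$. For a real $M\ge C$ choose scales with

$$d_{q+1}=1,\qquad d_q\in\{1,1/M\},\qquad d_{i+1}=Md_i\ \ (2\le i<q),\qquad d_2/d_1\in\{M,\sqrt M\}.$$

For $\alpha=(\alpha_2,\dots,\alpha_q)$ with $0\le\alpha_i\le s_i$, define $w_{q+1}(\alpha)=e_*$ and, for $i=q,\dots,2$,

$$w_i(\alpha)=\begin{cases}e_{i,\alpha_i},&\alpha_i\ge1,\\ \bar e_i+(d_i/d_{i+1})\,w_{i+1}(\alpha),&\alpha_i=0.\end{cases}$$

Let $z_\alpha=(\sum_i\alpha_id_i)e_{1,1}$. The **group** $E_\alpha$ consists of the $s_1+2$ points

$$z_\alpha,\qquad z_\alpha+d_1e_{1,a}\ \ (1\le a\le s_1),\qquad z_\alpha-d_1\bar e_1+(d_1^2/d_2)\,w_2(\alpha).$$

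Let $E$ be the union of the groups, with error bounds at most $d_1^2$. Let $\pi$ be the orthogonal projection along $e_*$.

**Lemma 8** *(a) $\rho(E,0)\lesssim1$.*

*(b) Let $F\subset E$. Assume either that $d_2=Md_1$ and $F\ne E$, or that $d_2=\sqrt Md_1$ and $F$ has at most one point in some group. Then there is a function*

$$g(z)=Me_*^Tz+g_0(\pi z)$$

*that vanishes on $F$ and has a $C$-Lipschitz gradient. If $d_q=1/M$, then $g_0$ vanishes outside the unit ball.*

*Proof.* (a) Let $g$ be admissible. Differences within $E_\alpha$ give $|e_{1,a}^T\nabla g(z_\alpha)|\lesssim d_1$, and then $|w_2(\alpha)^T\nabla g(z_\alpha)|\lesssim d_2$.

Suppose that $|w_i(\alpha)^T\nabla g(z_\alpha)|\lesssim d_i$ for all $\alpha$. Changing $\alpha_i$ moves $z_\alpha$ by $\lesssim d_i$. The values $\alpha_i\ge1$ therefore give $|e_{i,a}^T\nabla g(z_\alpha)|\lesssim d_i$, and the value $\alpha_i=0$ then gives $|w_{i+1}(\alpha)^T\nabla g(z_\alpha)|\lesssim d_{i+1}$, for all $\alpha$. By induction, every component of $\nabla g(0)$ is $\lesssim1$.

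(b) Let $E_\beta$ be a group that is deficient in the stated sense. Put $\chi_i(z)=\chi(\pi(z-z_\beta)/d_{i+1})$, except that $\chi_q\equiv1$ if $d_q=1$. Since $M$ is large, $\chi_i=1$ on $E_\alpha$ if $\alpha_l=\beta_l$ for all $l>i$, and $\chi_i=0$ on the other groups.

Define signs by $\zeta_{q+1}=1$, with $\zeta_i=\zeta_{i+1}$ if $\beta_i=0$ and $\zeta_i=-\zeta_{i+1}$ otherwise. Set

$$g_1(z)=Me_*^Tz+\sum_{2\le i\le q,\ \beta_i\ne0}\zeta_iMd_i\,\chi_i(z)\,e_{i,\beta_i}^Tz.$$

Each term is linear or has a Hessian of norm $\lesssim Md_i/d_{i+1}=1$.

On $E_\alpha$ we have $g_1(z)=G_\alpha^Tz$, where the vector $G_\alpha$ is obtained by inserting the values of the $\chi_i$. We claim that

$$G_\alpha^Tw_i(\alpha)=\begin{cases}\zeta_iMd_i,&\text{if }\alpha_l=\beta_l\text{ for all }l\ge i,\\0,&\text{otherwise.}\end{cases}$$

This holds for $i=q+1$, and we proceed downward. If $\alpha$ and $\beta$ differ above $i$, then $G_\alpha$ is orthogonal to $w_{i+1}(\alpha)$ and to every $e_{i,a}$. Suppose that they agree above $i$. For $\alpha_i\ge1$ the claim is immediate. For $\alpha_i=0$ the product is $\zeta_{i+1}Md_i$ if $\beta_i=0$, and $(\zeta_i+\zeta_{i+1})Md_i=0$ otherwise. This proves the claim.

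It follows that $g_1$ vanishes on $E$, except at the last point of $E_\beta$, where it equals $\pm Md_1^2$. We correct this with an affine function $\ell$ of the coordinates $e_{1,a}^Tz$ that agrees with $g_1$ on $F\cap E_\beta$.

Any $s_1+1$ of the vectors $0,e_{1,1},\dots,e_{1,s_1},-\bar e_1$ are affinely independent. So in the first case we can take $\|\nabla\ell\|\lesssim Md_1=d_2$ and $|\ell(z_\beta)|\lesssim d_2^2$. In the second case we take $\ell$ constant, with $|\ell|\le Md_1^2=d_2^2$. Either way $\chi_1\ell$ has a bounded Hessian, and $g=g_1-\chi_1\ell$ has the stated properties. $\square$

*Proof of Theorem 2.* Let $\theta=2/j$, so that $k_j\le k<k_{j+1}$. Take $d_q=1$.

If $j=2t$, let $q=t+1$ and $d_2=Md_1$, and let $(s_1,\dots,s_q)$ attain $k_{j+1}$. Then $|E|=k_{j+1}>k$.

If $j=2t-1$, then $k_{j+1}>k_j$ forces $k_{j+1}=2s_1'(s_2'+1)\cdots(s_t'+1)$ for a maximizing sequence $s'$. Let $q=t+1$, $d_2=\sqrt Md_1$, and $s=(1,s_1'-1,s_2',\dots,s_t')$. There are $k_{j+1}/2$ groups, so a set of at most $k$ points has at most one point in some group.

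In both cases $d_1^2=M^{-j}$. With this error bound, Lemma 8 gives $\rho(E,0)\le C_0$ and $\rho(F,0)\ge cM$ for $|F|\le k$. Dilating the points by $\lambda$ and multiplying the error bounds by $\lambda^2$ multiplies every uncertainty by $\lambda$. Take $\lambda=\tau/C_0$ and $M=(\lambda/\sqrt\epsilon)^{2/j}$. $\square$

## 3. Convergence Results

A **sampling method** is a deterministic rule that uses the values seen so far to choose the next sample point, the current iterate, and whether to stop. We call a function **regular** if its gradient is Lipschitz continuous and its level sets are bounded. We assume that $N\ge2$.

We will use one observation twice. If $g$ is admissible, then for large $s$ so is $c\,\chi((z-x)/s)g(z)$. This function has gradient $c\nabla g(x)$ at $x$ and has compact support. Adding it to a regular function preserves regularity.

### 3.1. Stagnation

We first characterize the sample histories that prove a point to be critical.

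**Theorem 3** *Let $f$ satisfy (1) with $f_s$ regular, and let $x^*$ be a critical point of $f_s$. Let $y_1,y_2,\dots$ be sample points at which $|\phi(y)|\le\epsilon_y/2$. The following are equivalent.*

*(a) $x^*$ is a critical point of every regular function that is within $\epsilon_y$ of $f(y)$ at each sample point $y$.*

*(b) There are sets $F_n$ of at most $3\cdot2^{N-2}$ sample points such that $\rho(F_n,x^*)\to0$.*

*Proof.* Assume (b), and let $\tilde f$ be a function as in (a). A positive multiple of $\tilde f-f_s$ is admissible for every $F_n$. Hence $\nabla\tilde f(x^*)=0$.

Assume (a), and let $E_n=\{y_1,\dots,y_n\}$. Suppose that the nonincreasing sequence $\rho(E_n,x^*)$ does not tend to zero. Then there are functions $g_n$, admissible for $E_n$, whose gradients at $x^*$ have a fixed positive norm. By the Arzelà-Ascoli theorem, a subsequence converges locally in $C^1$ to a function $g$ that is admissible for all the samples and has $\nabla g(x^*)\ne0$. We may take $g$ to have compact support, and then $f_s+g/2$ contradicts (a).

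So $\rho(E_n,x^*)\to0$, and Theorem 1 with $k=k_*$ gives (b). $\square$

**Theorem 4** *Consider a sampling method that uses exact values and whose iterates never converge to a noncritical point of a regular function. Then Theorem 3(b) holds, with zero error bounds, at the limit of every convergent run on a regular function. If $N=2$, the sets $F_n$ are eventually the vertices of nonsingular simplices.*

*If $N\ge3$, there is such a method, and a run of it converging to a point $x^*$, in which $\rho(F,x^*)$ is bounded away from zero over all sets $F$ of fewer than $3\cdot2^{N-2}$ sample points.*

*Proof.* A regular function that agrees with the objective at the samples produces the same run. So the limit is critical for it, which is Theorem 3(a). In the plane, three points with finite uncertainty form a nonsingular simplex.

Now let $N\ge3$, and take $L=1$. In § 2.3 choose $q=N-1$, all $s_i=1$, $d_2=Md_1$, and $d_q=1/M$. The resulting set has $k_*$ points. Let $E^n$ be this set for $M=M_n=4^nM_0$, with $M_0$ large, dilated by $\lambda_n=1/M_n$ and translated by $4\lambda_ne_{1,1}$. Then $\rho(E^n,0)\lesssim\lambda_n$.

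A set $F\subset\bigcup_nE^n$ of fewer than $k_*$ points omits a point of each $E^n$. After rescaling, Lemma 8 gives functions $e_*^Tz+g_n(\pi z)$ that vanish on $F\cap E^n$. The $g_n$ have $C$-Lipschitz gradients and are supported in the disjoint balls $\|\pi z-4\lambda_ne_{1,1}\|\le\lambda_n$. Thus $e_*^Tz+\sum_ng_n(\pi z)$ vanishes on $F$ and has a $C$-Lipschitz gradient. Hence $\rho(F,0)\ge c$.

The method holds its iterate at $0$ and samples $E^1,E^2,\dots$ for as long as the data can be interpolated by a function that has a $1$-Lipschitz gradient and is critical at $0$. At the first failure it switches to coordinate search, which cannot converge to a noncritical point of a regular function [16].

If the method never switches, then $\rho(E^n,0)\to0$ implies that $\nabla f(0)=0$. For $f(z)=\|z\|^2/2$ it never switches. $\square$

So in the plane, the explanation of convergence given in [4] applies to every deterministic method that is immune to stagnation: its history contains simplex gradients whose worst-case errors tend to zero. For $N\ge3$ no such general statement is true, although the method that shows this is built only for that purpose.

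### 3.2. Termination

In the presence of noise, a guarantee of high accuracy forces good conditioning in every dimension.

**Theorem 5** *Let $\epsilon>0$. Assume that a sampling method stops at a point $x$ with*

$$\|\nabla f_s(x)\|\le\tau=A\sqrt{L\epsilon}$$

*whenever $f_s$ is regular, $\nabla f_s$ is $L$-Lipschitz, and $|\phi|\le\epsilon$. Run it on a problem that satisfies these assumptions with $L/2$ and $\epsilon/2$, and give every sample the error bound $\epsilon$. Then:*

*(a) For each $k\ge N+1$, some set $F$ of at most $k$ samples has $\rho(F,x)\le C\tau(1+A)^{\theta(k,N)}$.*

*(b) Some $N+1$ samples within $CA\sqrt{\epsilon/L}$ of $x$ form a simplex $S$ with*

$$\kappa(V)\le CA^2,\qquad cA^{-1}\sqrt{\epsilon/L}\le\sigma_+(S)\le CA\sqrt{\epsilon/L}.$$

*Proof.* Let $E$ be the set of samples, and let $g$ be admissible for $E$ with compact support. Both functions $f_s\pm g/2$ produce the observed data with errors at most $\epsilon$. The guarantee applies to both, so $\|\nabla g(x)\|\le2\tau$. Hence $\rho(E,x)\lesssim\tau$, and (a) follows from Theorem 1.

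For (b), take $E_0$ as in (5) and fix $x_1\in E_0$. For a unit vector $e$ let $a=\max_{y\in E_0}|e^T(y-x_1)|$. This is positive because $\rho(E_0,x)$ is finite. The affine function $\epsilon\,e^T(z-x_1)/a$ is admissible for $E_0$, so $a\ge c\epsilon/\tau$.

Choose the other vertices in $E_0$ to maximize $|\det V|$. By Cramer's rule, each $y-x_1$ with $y\in E_0$ is a combination of the columns of $V$ with coefficients in $[-1,1]$. So $\|V^Te\|\ge a/\sqrt N$. The singular values of $V$ therefore lie between $c\epsilon/\tau$ and $C\tau/L$, which gives (b). $\square$

For bounded $A$ this is a converse to (2). The method must have sampled, near its final iterate, a simplex of bounded condition whose size balances the two terms in that estimate.

### 3.3. Detection of Large Curvature

The guarantee in Theorem 5 depends on the bound $L$. Our last result shows how well tests on $k$ exact values at a time can detect that such a bound is false. For data $f$ on a finite set $F\subset R^n$, let $|f|_F$ be the infimum of the Lipschitz constants of $\nabla u$ over all functions $u$ that interpolate $f$ on $F$. With zero error bounds, $h_+$ is the diameter of a set and $h_-$ is its least spacing.

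**Theorem 6** *Let $E\subset R^n$ be finite and affinely span $R^n$, and let $k\ge n+2$. Then*

$$|f|_E\le C\Big(\frac{h_+(E)}{h_-(E)}\Big)^{\theta(k,n+1)}\max_{F\subset E,\ |F|\le k}|f|_F,$$

*where $C$ depends only on $n$. For $k<3\cdot2^{n-1}$ the exponent cannot be reduced.*

*Proof.* We may assume that $|f|_E>0$. Take $N=n+1$ and $L=1$. For $\eta>0$ and $F\subset E$ let $F^\eta=\{(y,\eta f(y)):y\in F\}$. If $u$ interpolates $f$ on $F$, then $z_N/\eta-u(z_1,\dots,z_n)$ vanishes on $F^\eta$. Hence

$$\rho(F^\eta,0)\ge\frac1{\eta|f|_F}.$$

Conversely, let $g$ be admissible for $E^\eta$, and let $a=\partial_Ng(0)$. As $\eta\to0$ with $E$ and $f$ fixed, $g(y,0)=-a\eta f(y)+O(\eta)$ on $E$, uniformly in $g$. Since $|\cdot|_E$ is a seminorm on a finite-dimensional space, $|a|\eta|f|_E\le1+O(\eta)$.

The values $g(y,0)$ are therefore bounded. Because $E$ spans $R^n$, so are the other components of $\nabla g(0)$. Thus

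$$\rho(E^\eta,0)\le\frac{1+O(\eta)}{\eta|f|_E}.$$

Apply Theorem 1 to $E^\eta$ and let $\eta\to0$.

For sharpness, take the undilated set $E$ from the proof of Theorem 2, and define data on $\pi E$ by $f(\pi y)=e_*^Ty$. Then $h_+(\pi E)/h_-(\pi E)\lesssim M^{1/\theta}$. If $u$ interpolates these data, then $e_*^Tz-u(\pi z)$ vanishes on $E$, and Lemma 8(a) gives $|f|_{\pi E}\ge c$. On any $k$ of the points, the function $-g_0/M$ from Lemma 8(b) interpolates the data and has a $(C/M)$-Lipschitz gradient. $\square$

For $k=3\cdot2^{n-1}$ the exponent is zero, and we recover the $C^{1,1}$ finiteness theorem of [5], [15] for such sets. For smaller $k$, Theorem 6 gives the exact rate at which it fails.

## References

[1] D. Azagra, E. Le Gruyer, and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal., 274 (2018), pp. 3003–3032.

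[2] A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg, *A theoretical and empirical comparison of gradient approximations in derivative-free optimization*, Found. Comput. Math., 22 (2022), pp. 507–560.

[3] P. Bernard, *Lasry-Lions regularization and a lemma of Ilmanen*, Rend. Semin. Mat. Univ. Padova, 124 (2010), pp. 221–229.

[4] D. M. Bortz and C. T. Kelley, *The simplex gradient and noisy optimization problems*, in Computational Methods for Optimal Design and Control, Birkhäuser, Boston, 1998, pp. 77–90.

[5] Yu. Brudnyi and P. Shvartsman, *Whitney's extension problem for multivariate $C^{1,\omega}$-functions*, Trans. Amer. Math. Soc., 353 (2001), pp. 2487–2512.

[6] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, Philadelphia, 2009.

[7] C. Fefferman, *A sharp form of Whitney's extension theorem*, Ann. of Math., 161 (2005), pp. 509–577.

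[8] C. Fefferman and B. Klartag, *Fitting a $C^m$-smooth function to data I*, Ann. of Math., 169 (2009), pp. 315–346.

[9] C. T. Kelley, *Detection and remediation of stagnation in the Nelder-Mead algorithm using a sufficient decrease condition*, SIAM J. Optim., 10 (1999), pp. 43–55.

[10] B. Klartag and N. Zobin, *$C^1$ extensions of functions and stabilization of Glaeser refinements*, Rev. Mat. Iberoam., 23 (2007), pp. 635–669.

[11] D. Lengyel, P. Parpas, N. Kantas, and N. R. Jennings, *Curvature aligned simplex gradient: principled sample set construction for numerical differentiation*, arXiv:2310.12712, 2023.

[12] A. G. Marchetti and D. Bonvin, *Interpolation-based gradient-error bounds for use in derivative-free optimization of noisy functions*, arXiv:2507.19661, 2025.

[13] K. I. M. McKinnon, *Convergence of the Nelder-Mead simplex method to a nonstationary point*, SIAM J. Optim., 9 (1998), pp. 148–158.

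[14] K. Scheinberg and Ph. L. Toint, *Self-correcting geometry in model-based algorithms for derivative-free unconstrained optimization*, SIAM J. Optim., 20 (2010), pp. 3512–3532.

[15] P. Shvartsman, *Traces of functions of Zygmund class*, Siberian Math. J., 28 (1987), pp. 853–863.

[16] V. Torczon, *On the convergence of pattern search algorithms*, SIAM J. Optim., 7 (1997), pp. 1–25.
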